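\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}

\title{A Damped Permanent Process for Positive Definite Matrices,\\ with Optimal Exponent for Every Condition Bound $\kappa\ge 6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permanent process of Laddha and Pittu bounds a permanent by a variant of Gaussian elimination, but it can overshoot by a factor $2^{\Omega(n^2)}$. We prove a sharp \emph{damped} Schur inequality for Hermitian positive semidefinite matrices and use it to tune each elimination step. For matrices with eigenvalues in $[1,\kappa]$, where $\kappa\ge6$, the resulting deterministic upper bound is within $2e^{g(\kappa)n}$ of the permanent. The function $g$ is explicit and is smaller than Euler's constant $\gamma$, the best previously known exponent. For example, $e^{g(6)}\approx1.29$ and $e^{g(10)}\approx1.42$, while $e^\gamma\approx1.78$. For each fixed $\kappa\ge6$ the exponent is optimal unless $\mathrm P=\mathrm{NP}$, and with fast matrix multiplication the algorithm needs $O(n^3)$ operations.
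\end{abstract}

\section{Introduction}

Exact evaluation of the permanent is \#P-hard \cite{Val79}, so its uses in counting, statistical physics and quantum optics depend on bounds and approximations. For non-negative matrices there is a randomized approximation scheme \cite{JSV04}, and deterministic algorithms have recently reached the ratios $(1+\varepsilon)^n$ \cite{DJ26} and $e^{o(n)}$ \cite{KLM26}.

Positive semidefinite (PSD) matrices are harder. Simply exponential approximations were given in \cite{AGGS17,YP22,ENO25}, and hardness results in \cite{Mei23,ENO25}. Anari and Ebrahimnejad \cite{AE26} then found an efficiently computable upper bound $\widehat P(A)$ that is within $e^{\gamma n}$ of $\per(A)$, where $\gamma=0.577\ldots$ is Euler's constant. This matches the NP-hardness of the ratio $e^{(\gamma-\varepsilon)n}$ \cite{ENO25}. At the other extreme, Barvinok \cite{Bar21} gave a randomized approximation scheme for matrices with eigenvalues in $[1,2]$. To our knowledge, the best possible exponent has not been determined for any larger finite range of eigenvalues.

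Laddha and Pittu \cite{LP25} proposed an approach by elimination. Their \emph{permanent process} is Gaussian elimination with the sign of the update reversed. Their main theorem states that the product of its pivots is at least $\per(A)$ when $A$ is non-negative or real PSD. The process costs $O(n^3)$ operations, but its ratio can be $2^{\Omega(n^2)}$, even at condition number $6$ (Section~\ref{sec:example}).

We strengthen the PSD half of that theorem. Our contributions are as follows.

\paragraph{A Damped Schur Inequality.}
We multiply the rank-one update by a free parameter $\lambda$ and find the exact price of doing so. The price is smaller when part of the pivot can be removed without destroying semidefiniteness.

\begin{definition}[Pivot Constant]
For $\lambda>0$ and $0\le\rho\le1$, let
\[
c(\lambda,\rho)=\max_{m\in\{0,1,2,\dots\}}\frac{1+m\rho}{(1+\lambda\rho)^m}.
\]
\end{definition}

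Comparing consecutive terms shows that, for $\rho>0$, the maximum occurs at $m=\max\{0,\lceil(1/\lambda-1)/\rho\rceil\}$. In particular $c(1,\rho)=1$.

\begin{theorem}[Damped Schur Inequality]\label{thm:schur}
Let $A=\begin{bmatrix}a&x^*\\x&W\end{bmatrix}$ be Hermitian with $a>0$, and suppose $A\succeq\delta e_1e_1^*$ for some $\delta\ge0$. For every $\lambda>0$,
\[
\per(A)\le a\cdot c\Big(\lambda,1-\frac\delta a\Big)\cdot\per\Big(W+\lambda\frac{xx^*}{a}\Big).
\]
For each choice of $a\ge\delta$ and $\lambda$, some such matrix attains equality.
\end{theorem}

\paragraph{A Tunable Algorithmic Upper Bound.}
Repeated use of this inequality gives Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{The Damped Permanent Process}\label{alg}
\begin{algorithmic}
\State \textbf{Input.} Hermitian $A\succeq\delta I$ with positive diagonal, $\delta\ge0$, and $\lambda_1,\dots,\lambda_n>0$
\State $A^{(1)}\gets A$
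\For{$t=1$ to $n$}
\State $\pi_t\gets a^{(t)}_{t,t}\cdot c\big(\lambda_t,\,1-\delta/a^{(t)}_{t,t}\big)$
\State $a^{(t+1)}_{i,j}\gets a^{(t)}_{i,j}+\lambda_t\,a^{(t)}_{i,t}a^{(t)}_{t,j}/a^{(t)}_{t,t}$ \quad for all $i,j>t$
\EndFor
\State \textbf{Return} $U_\lambda(A)=\pi_1\pi_2\cdots\pi_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Damped Permanent Process]\label{thm:process}
For every input to Algorithm~\ref{alg}, $\per(A)\le U_\lambda(A)$.
\end{theorem}

The choice $\lambda_1=\dots=\lambda_n=1$ returns exactly the bound of \cite{LP25}.

\paragraph{Optimal Guarantees for Bounded Condition Number.}
Let $\xi$ be an exponential random variable of mean $1$, and put $\psi(y)=\E\log(1+y\xi)$. For $\kappa>2$ and $b=\kappa-1$, define
\begin{equation}\label{eq:g}
g(\kappa)=\max_{y\ge0}\Big[\log(1+y)-\frac yb\Big]-\max_{y\ge0}\Big[\psi(y)-\frac yb\Big].
\end{equation}
We have $g(\kappa)<\gamma$, and $g(\kappa)\to\gamma$ as $\kappa\to\infty$ (Lemma~\ref{lem:psi}). Some rounded values are
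\[
\begin{array}{c|cccc}
\kappa&6&10&100&\infty\\\hline
e^{g(\kappa)}&1.29&1.42&1.71&1.78
\end{array}
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\kappa\ge6$, and let $A$ be an $n\times n$ Hermitian matrix with $I\preceq A\preceq\kappa I$. Run Algorithm~\ref{alg} with $\delta=1$. There is a damping vector $\lambda$ such that
\[
\per(A)\le U_\lambda(A)\le e^{g(\kappa)n}\per(A)
\qquad\text{and}\qquad
U_\lambda(A)\le e^{-n/(24\kappa^2)}\,\widehat P(A).
\]
A deterministic algorithm finds a vector $\lambda$ that meets both upper bounds up to a factor $2$, and evaluates $U_\lambda(A)$, in $O(n^3+n^{2.9}\log\kappa)$ operations. On rational input it can be implemented in polynomial time.
\end{theorem}

The operation count uses fast matrix multiplication, and treats a square root or an evaluation of $c$ as one operation. After scaling, the theorem covers every positive definite matrix of condition number at most $\kappa$. It also gives the ratio of \cite{AE26} for all PSD matrices, up to a constant, at the cost of the original process.

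\begin{corollary}\label{cor:all}
For every Hermitian PSD matrix $A$, a number between $\per(A)$ and $4e^{\gamma n}\per(A)$ can be computed deterministically in $O(n^3)$ operations.
\end{corollary}

Adapting the reduction of \cite{GRSW16,BRS17,ENO25} shows that our exponent cannot be lowered.

\begin{theorem}\label{thm:hard}
Fix $\kappa\ge6$ and $\varepsilon>0$. It is NP-hard to approximate $\per(A)$ within $e^{(g(\kappa)-\varepsilon)n}$ for real symmetric matrices with $I\preceq A\preceq\kappa I$.
\end{theorem}

\begin{remark}
We take the Gaussian lower bound, and the idea of pairing it with a log-determinant program, from \cite{AE26}. Our program is a shifted dual of theirs. It is also a weighted form of the bound $\per(I+B)\le\det(I-B)^{-1}$ for $0\preceq B\prec I$ in \cite[Lemma 3.2]{ENO25}, which builds on \cite{Bar21}. The new ingredients are Theorem~\ref{thm:schur}, the saving it gives over that program (Lemma~\ref{lem:det}), and the sharp analysis in Section~\ref{sec:ratio}.
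\end{remark}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:schur} proves Theorem~\ref{thm:schur}. Section~\ref{sec:process} analyzes the process, and Section~\ref{sec:time} bounds its running time. Theorem~\ref{thm:hard} is proved in Appendix~\ref{sec:omitted}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item \textbf{Matrices:} $x^*$ is the conjugate transpose, $\succeq$ is the semidefinite order, and $J_m$ is the $m\times m$ all-ones matrix. The empty matrix has permanent $1$.
\item \textbf{Gaussians:} $\CN(0,X)$ is the circular complex Gaussian law with covariance $X$. If $\zeta\sim\CN(0,y)$, then $|\zeta|^2$ has the law of $y\xi$. Logarithms are natural, and $\E\log\xi=-\gamma$.
\end{itemize}

\subsection{Permanent of PSD Matrices}
We use two standard facts (see \cite{AGGS17}). First, $A\succeq A'\succeq0$ implies $\per(A)\ge\per(A')$. Second, if $B=(v_i^*v_j)_{i,j}$ and $z\sim\CN(0,I)$, then Wick's formula gives
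\begin{equation}\label{eq:wick}
\per(B)=\E\prod_i|v_i^*z|^2,\qquad \per(I+B)=\E\prod_i\big(1+|v_i^*z|^2\big).
\end{equation}
The second identity follows from the first by summing over principal submatrices.

\subsection{The Gaussian Lower Bound}
The relative entropy of $\CN(0,X)$ with respect to $\CN(0,I)$ is $D(X)=\tr(X-I)-\log\det X$. Change the measure in \eqref{eq:wick} to $\CN(0,X)$ and apply Jensen's inequality. This gives, for every $X\succ0$,
\begin{equation}\label{eq:gibbs}
\log\per(I+B)\ge\sum_i\psi(v_i^*Xv_i)-D(X).
\end{equation}
For $A=(w_i^*w_j)_{i,j}$, the bound of \cite{AE26} is
\begin{equation}\label{eq:AE}
\log\widehat P(A)=\max_{X\succ0}\Big[\sum_i\log(w_i^*Xw_i)-D(X)\Big].
\end{equation}
There the $w_i$ span the ambient space. A larger space gives the same value, because passing to a marginal does not increase relative entropy.

\section{A Damped Schur Inequality for the Permanent}\label{sec:schur}

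\textbf{Proof strategy.} We expand both permanents by degree in the direction of the pivot vector. The two expansions have the same non-negative weights, so they can be compared term by term.

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
Put $\beta=a-\delta$ and $\rho=\beta/a$. Write $A-\delta e_1e_1^*$ as the Gram matrix of $v_1,\dots,v_n$, in coordinates where $v_1=\sqrt\beta\,e_1$. With $z=(z_1,z')$, expand
\[
\prod_{j\ge2}v_j^*z=\sum_{m\ge0}z_1^mP_m(z'),\qquad\text{and set}\quad \omega_m=m!\,\E|P_m(z')|^2\ge0.
\]
The powers $z_1^m$ are orthogonal, and $\E|z_1|^{2m}=m!$. So \eqref{eq:wick} gives $\per(W)=\sum_m\omega_m$ and $\per(A-\delta e_1e_1^*)=\beta\sum_m(m+1)\omega_m$. By linearity in the first row,
\begin{equation}\label{eq:expand}
\per(A)=\sum_m\big(\delta+(m+1)\beta\big)\omega_m=a\sum_m(1+m\rho)\,\omega_m.
\end{equation}
The entries of $x$ are $v_j^*v_1=\sqrt\beta\,v_j^*e_1$. Hence $W+\lambda xx^*/a$ is the Gram matrix of $v_2,\dots,v_n$ after their first coordinates are multiplied by $\sqrt{1+\lambda\rho}$. Therefore
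\[
\per(W+\lambda xx^*/a)=\sum_m(1+\lambda\rho)^m\omega_m,
\]
and the inequality follows from the definition of $c$.

For equality, let $m$ attain the maximum in $c(\lambda,\rho)$ and take $A=\delta e_1e_1^*+\beta J_{m+1}$. Then all weights other than $\omega_m$ vanish.
\end{proof}

\section{The Damped Permanent Process}\label{sec:process}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
Each step passes to a principal submatrix and adds a PSD matrix. So every trailing matrix $(a^{(t)}_{i,j})_{i,j\ge t}$ has positive diagonal and dominates $\delta I$. Apply Theorem~\ref{thm:schur} to each of them in turn.
\end{proof}

In Sections~\ref{sec:det}--\ref{sec:tech} and~\ref{sec:newton} we fix $\delta=1$ and $b=\kappa-1\ge5$, and assume $I\preceq A\preceq\kappa I$. Write $A=I+B$ and $B=(v_i^*v_j)_{i,j}$ with $v_i\in\CC^n$. Then
\[
\sum_iv_iv_i^*\preceq bI,\qquad \beta_i:=\|v_i\|^2\le b.
\]

\subsection{Determinantal Upper Bounds}\label{sec:det}
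Call $s\in\mathbb R^n_{>0}$ \emph{feasible} if $M(s)=I-\sum_is_iv_iv_i^*\succ0$. Feasibility implies $s_i\beta_i<1$. For feasible $s$, put $\tau_i=s_i/(1-s_i\beta_i/2)$ and define
\begin{align*}
\Phi(s)&=\sum_i(s_i-1-\log s_i)-\log\det M(s),\\
\Psi(s)&=\sum_i(\tau_i-1-\log\tau_i)-\log\det M(s).
\end{align*}
Inserting $1+u\le e^{s(1+u)-1}/s$ into \eqref{eq:wick} gives $\log\per(A)\le\Phi(s)$. The next lemma shows that elimination replaces $s_i$ by $\tau_i$ in the first sum.

\begin{lemma}\label{lem:det}
Let $s$ be feasible. At step $t$ of Algorithm~\ref{alg}, set
\[
d_t=a^{(t)}_{t,t}-1,\qquad p_t=s_td_t,\qquad \lambda_t=\frac{s_t\,a^{(t)}_{t,t}}{1-p_t}.
\]
Then $p_t<1$ for all $t$, and $\log U_\lambda(A)\le\Psi(s)$.
\end{lemma}

\begin{proof}
Let $X_t=(I-\sum_{j<t}s_jv_jv_j^*)^{-1}\succeq I$. We claim that the trailing matrix at step $t$ is $I+(v_i^*X_tv_j)_{i,j\ge t}$. This holds for $t=1$. If it holds at step $t$, then $d_t=v_t^*X_tv_t\ge\beta_t$ and $1-p_t=\det X_t/\det X_{t+1}>0$. The Sherman--Morrison formula gives
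\[
X_{t+1}=X_t+\frac{s_t}{1-p_t}X_tv_tv_t^*X_t,
\]
which is the update made by the algorithm. This proves the claim, and also shows $\prod_t(1-p_t)=\det M(s)$.

Since $1+\lambda_td_t/a^{(t)}_{t,t}=1/(1-p_t)$, the $t$-th factor is
\[
\pi_t=\frac1{1-p_t}\max_{N\in\{1,2,\dots\}}(1+Nd_t)(1-p_t)^N.
\]
Comparing power series and using $d_t\ge\beta_t$, we get $-\log(1-p_t)\ge p_t/(1-p_t/2)\ge\tau_td_t$. Hence
\[
\pi_t\le\frac1{1-p_t}\sup_{u\ge0}(1+u)e^{-\tau_tu}\le\frac{e^{\tau_t-1}}{\tau_t(1-p_t)}.
\]
Multiply over $t$.
\end{proof}

The function $\Phi$ is strictly convex, and it tends to infinity at the boundary of its domain and at infinity. Let $s^\star$ be its minimizer, and put
\[
X=M(s^\star)^{-1}\succeq I,\qquad y_i=v_i^*Xv_i\ge\beta_i,\qquad T=\tr(X-I).
\]
Stationarity says that $s_i^\star=1/(1+y_i)$. From $I-X^{-1}=\sum_is_i^\star v_iv_i^*$ and $\sum_iv_iv_i^*\preceq bI$ we obtain
\begin{equation}\label{eq:traces}
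T=\sum_i\frac{y_i}{1+y_i},\qquad \tr(I-X^{-1})=\sum_i\frac{\beta_i}{1+y_i},\qquad \sum_i(y_i-\beta_i)\le bT.
\end{equation}
Let $k(y)=\log(1+y)-y/(1+y)$, and for $0\le\beta\le y$ let
\[
\Delta(y,\beta)=k(y)-k(y-\beta/2)=\int_{y-\beta/2}^y\frac{u}{(1+u)^2}\,du\ \ge0.
\]
At $s^\star$ we have $1/\tau_i=1+y_i-\beta_i/2$. Thus
\begin{equation}\label{eq:values}
\Phi(s^\star)=\sum_i\log(1+y_i)-D(X),\qquad \Psi(s^\star)=\Phi(s^\star)-\sum_i\Delta(y_i,\beta_i).
\end{equation}

\subsection{Guarantees for Bounded Condition Number}\label{sec:ratio}
Together with Lemma~\ref{lem:det}, the next two propositions give the inequalities in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ratio}
$\Psi(s^\star)\le\log\per(A)+g(\kappa)n$.
\end{proposition}

\textbf{Proof strategy.} We use \eqref{eq:gibbs} with a covariance between $I$ and $X$, and split the resulting gap into one term per row. A row with $\beta_i=0$ costs at most $g(\kappa)$. A row with $\beta_i>0$ can cost more, but the saving $\Delta$ pays for the excess. Two scalar lemmas are deferred to Section~\ref{sec:tech}.

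\begin{proof}
Let $\theta(b-1)$ be the maximizer of $\psi(y)-y/b$. By Lemma~\ref{lem:psi}, $3/4\le\theta<1$. The first maximum in \eqref{eq:g} occurs at $y=b-1$, so
\begin{equation}\label{eq:gtheta}
g(\kappa)=\log b-\psi(\theta(b-1))-(1-\theta)(1-1/b).
\end{equation}
Put $X_\theta=\theta X+(1-\theta)I$ and $q_i=\beta_i/(1+y_i)$. The matrix $I-X^{-1}$ has eigenvalues in $[0,1]$, and $X_\theta X^{-1}=I-(1-\theta)(I-X^{-1})$. By convexity, $-\log(1-(1-\theta)u)\le u\log(1/\theta)$ on $[0,1]$. So \eqref{eq:traces} gives
\begin{align*}
D(X_\theta)-D(X)&=-(1-\theta)T-\log\det(X_\theta X^{-1})\\
&\le\sum_i\Big[-(1-\theta)\frac{y_i-\beta_i}b+q_i\log\frac1\theta\Big].
\end{align*}
Subtract \eqref{eq:gibbs}, applied to $X_\theta$, from \eqref{eq:values}. This yields $\Psi(s^\star)-\log\per(A)\le\sum_iH(y_i,\beta_i)$, where, with $q=\beta/(1+y)$,
\[
H(y,\beta)=\log(1+y)-\psi\big(\theta y+(1-\theta)\beta\big)-(1-\theta)\frac{y-\beta}b+q\log\frac1\theta-\Delta(y,\beta).
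\]
It remains to show that $H(y,\beta)\le g(\kappa)$ for $0\le\beta\le\min(y,b)$.

Put $x=(1+y)/b$ and $y'=y+(1/\theta-1)\beta$. Since $0\le q\le1$,
\[
1+y'=(1+y)\big(1+q(1/\theta-1)\big)\ge(1+y)\,\theta^{-q}.
\]
Lemma~\ref{lem:psi}(b), applied at $y'$, therefore gives
\[
\psi\big(\theta y+(1-\theta)\beta\big)=\psi(\theta y')\ge\psi(\theta(b-1))+\theta\log x+\theta q\log\frac1\theta.
\]
Also $(y-\beta)/b=x-1/b-qx$. Substituting these relations and \eqref{eq:gtheta}, we find
\[
H(y,\beta)-g(\kappa)\le(1-\theta)\Big[q\Big(x+\log\frac1\theta\Big)-(x-1-\log x)\Big]-\Delta(y,\beta).
\]
Now $\log(1/\theta)\le\log(4/3)<0.288$, so the bracket is at most $4\Delta(y,\beta)$ by Lemma~\ref{lem:scalar}. As $1-\theta\le1/4$, the right side is at most $0$.
\end{proof}

\begin{proposition}\label{prop:AE}
$\Psi(s^\star)\le\log\widehat P(A)-n/(24\kappa^2)$.
\end{proposition}

\begin{proof}
Write $s=s^\star$. The matrix $A$ is the Gram matrix of the vectors $w_i=e_i\oplus v_i$. Evaluate \eqref{eq:AE} at $\diag(1+s_i)\oplus X$. Since $1+s_i+y_i=(1+y_i)(1+s_i^2)$, equation \eqref{eq:values} gives
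\[
\log\widehat P(A)\ge\Phi(s)+\sum_i\big[\log(1+s_i^2)+\log(1+s_i)-s_i\big]\ge\Psi(s)+\frac16\sum_is_i^2.
\]
Here we used $\log(1+u^2)\ge u^2\log2$ and $\log(1+u)\ge u-u^2/2$ on $[0,1]$. By \eqref{eq:traces}, $\sum_iy_i\le bn+bT\le2bn$. Convexity then gives $\sum_is_i^2\ge n/(1+2b)^2\ge n/(4\kappa^2)$.
\end{proof}

\subsection{Technical Lemmas}\label{sec:tech}

\begin{lemma}\label{lem:psi}
Let $b=\kappa-1\ge5$. The function $\psi(y)-y/b$ has a unique maximizer on $[0,\infty)$. Write it as $\theta(b-1)$. Then:
\begin{enumerate}
\item[(a)] $3/4\le\theta<1$;
\item[(b)] $\psi(\theta y)\ge\psi(\theta(b-1))+\theta\log\frac{1+y}b$ for all $y\ge0$;
\item[(c)] $g(\kappa)\le\gamma(1-1/b)$, and $g(\kappa)\to\gamma$ as $\kappa\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative $\psi'(y)=\E[\xi/(1+y\xi)]$ decreases strictly from $1$ to $0$. So the maximizer is the unique solution of $\psi'(y)=1/b$. Jensen's inequality gives $\psi'(b-1)<1/b$, and hence $\theta<1$.

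For $0<\vartheta<1$, put $Z=\vartheta\xi$ and $f_\vartheta(y)=\psi(\vartheta y)-\vartheta\log(1+y)$. Then
\[
f_\vartheta'(y)=\vartheta\Big[\psi'(\vartheta y)-\frac1{1+y}\Big]=\frac y{(1+y)^2}\,\E\Big[Z(1-Z)\frac{1+y}{1+yZ}\Big].
\]
The fraction $(1+y)/(1+yZ)$ increases in $y$ when $Z<1$ and decreases when $Z>1$. So the last expectation is nondecreasing in $y$. For $\vartheta=\theta$ it vanishes at $y=b-1$. Thus $b-1$ is a global minimizer of $f_\theta$, which is (b).

Integration by parts gives $\psi(y)=e^{1/y}E_1(1/y)$ and $y\psi'(y)=1-\psi(y)/y$, where
\[
E_1(u)=\int_u^\infty \frac{e^{-t}}t\,dt=-\gamma-\log u+\int_0^u\frac{1-e^{-t}}t\,dt\le-\gamma-\log u+u.
\]
Hence $\psi(3)\le e^{1/3}(\log3+1/3-\gamma)<1.2$, so $\psi'(3)>1/5$. This says that $f'_{3/4}(4)>0$. By the monotonicity above, $f'_{3/4}(b-1)>0$, that is, $\psi'(\tfrac34(b-1))>1/b$. This proves (a).

By concavity, $\log\frac{1+y\xi}{1+y}\ge\frac y{1+y}\log\xi$. Taking $y=b-1$ in both maxima of \eqref{eq:g} gives $g(\kappa)\le\log b-\psi(b-1)\le\gamma(1-1/b)$. Finally, $\psi(y)-\log y=\E\log(\xi+1/y)\to-\gamma$ as $y\to\infty$, and the maximizer tends to infinity by (a). So the two maxima in \eqref{eq:g} are $\log b-1+o(1)$ and $\log b-1-\gamma+o(1)$.
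\end{proof}

\begin{lemma}\label{lem:scalar}
Let $b\ge5$ and $0\le\beta\le\min(y,b)$. With $x=(1+y)/b$ and $q=\beta/(1+y)$,
\[
q(x+0.288)\le(x-1-\log x)+4\Delta(y,\beta).
\]
\end{lemma}

\begin{proof}
The interval of integration in $\Delta$ lies in $[y/2,y]$. On it, $u/(1+u)\ge y/(2+y)$ and $1/(1+u)\ge1/(1+y)$. So
\begin{equation}\label{eq:D1}
4\Delta\ge q\cdot\frac{2y}{2+y}.
\end{equation}

\textbf{The case $x\le1/2$.} Since $q\le y/(1+y)\le2y/(2+y)$, we have $4\Delta\ge q^2$. Moreover,
\[
q(x+0.288)-q^2\le0.788^2/4<\log2-1/2\le x-1-\log x.
\]

\textbf{The case $1/2\le x\le1$.} Here $y\ge5x-1$, so $2y/(2+y)\ge2(5x-1)/(5x+1)$. This function of $x$ is concave, and it equals $6/7$ and $4/3$ at the two endpoints. It is therefore at least $x+0.288$, and \eqref{eq:D1} suffices.

\textbf{The case $x\ge1$.} Now $y/2\ge1$, so the integrand of $\Delta$ is decreasing. Hence
\[
4\Delta\ge\frac{2\beta y}{(1+y)^2}=2q\Big(1-\frac1{bx}\Big)\ge q\Big(2-\frac{0.4}x\Big).
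\]
Since $qx=\beta/b\le1$, we also have $x-1-\log x\ge(x-1)^2/(2x)\ge q(x-1)^2/2$. It thus suffices to show $x+0.288\le2-0.4/x+(x-1)^2/2$, or equivalently
\[
x\big(0.212+(x-2)^2/2\big)\ge0.4.
\]
This is clear for $x\ge2$. For $x=2-u$ with $0\le u\le1$, the left side is at least
\[
0.424-0.212u+u^2/2\ge0.424-0.212^2/2>0.4.\qedhere
\]
\end{proof}

\subsection{A Concrete Example}\label{sec:example}
Let $A=I+\frac5nJ_n$. Its eigenvalues lie in $[1,6]$, so $\per(A)\le6^n$. In the undamped process the trailing matrix at step $t$ is $I+x_tJ$, where
\[
x_1=\frac5n,\qquad x_{t+1}=x_t+\frac{x_t^2}{1+x_t},\qquad \frac1{x_{t+1}}=\frac1{x_t}-\frac1{1+2x_t}.
\]
While $x_t\le1$, the reciprocal drops by at least $1/3$ per step. So $x_t>1$ after at most $3n/5$ steps, and from then on $x_t$ grows by a factor of at least $3/2$ per step. The product of the pivots is therefore $2^{\Omega(n^2)}$. With damping, Theorem~\ref{thm:main} gives a bound within $e^{g(6)n}\approx1.29^n$ of the permanent.

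\subsection{Non-negative Matrices}
Damping also helps in the other half of the theorem of \cite{LP25}. The following simple statement does not compete with \cite{DJ26,KLM26}.

\begin{proposition}
Let $A$ be non-negative with positive diagonal, and apply the updates of Algorithm~\ref{alg} with $0<\lambda_t\le1$. Then $\per(A)\le\prod_ta^{(t)}_{t,t}/\lambda_t$. For a suitable choice of $\lambda$, made during the elimination, this bound is at most the product of the row sums of $A$.
\end{proposition}

\begin{proof}
Write a trailing matrix as $\begin{bmatrix}a&y^\top\\x&W\end{bmatrix}$, and let $W_{i,j}$ be $W$ without row $i$ and column $j$. For $\pi=a/\lambda\ge a$, keeping only the terms of degree at most one in the update gives
\[
\pi\per(W+xy^\top/\pi)\ge a\per(W)+\sum_{i,j}x_iy_j\per(W_{i,j}).
\]
The right side is the permanent of the trailing matrix, so the first claim follows by induction. Now choose $\pi=\max(a,\sum_jy_j)$. The update adds at most $x_i$ to the sum of row $i$, and deleting the first column removes $x_i$. Row sums therefore never increase, and each $\pi$ is at most the original sum of its row.
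\end{proof}

\section{Running Time of the Damped Process}\label{sec:time}

\subsection{Finding the Damping Vector}\label{sec:newton}
We use Newton's method for the barrier $G(s)=-\sum_i\log s_i-\log\det M(s)$, which is self-concordant with parameter $2n$. Let $\|\cdot\|_s$ be the norm defined by $\nabla^2G(s)$, and let $\|\cdot\|_s^*$ be its dual. Put $G_\mu(s)=\mu\sum_is_i+G(s)$ and $\nu_\mu(s)=\|\nabla G_\mu(s)\|_s^*$.

The following facts are in \cite[Chapter 4]{Nes04}. We always have $\|\nabla G(s)\|_s^*\le\sqrt{2n}$. If $\nu=\nu_\mu(s)\le1/4$, then:
\begin{itemize}
\item a Newton step for $G_\mu$ stays feasible and reduces $\nu$ to at most $(\nu/(1-\nu))^2$;
\item $G_\mu(s)-\min G_\mu\le\nu^2$;
\item the minimizer of $G_\mu$ is within $\nu/(1-\nu)$ of $s$ in the norm $\|\cdot\|_s$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:process}, Lemma~\ref{lem:det} and Propositions~\ref{prop:ratio} and~\ref{prop:AE} give the inequalities. For the algorithm, it suffices to find a feasible $s$ with $\Psi(s)\le\Psi(s^\star)+1/2$.

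Put $S=\diag(s)$ and $K=B(I-SB)^{-1}=(v_i^*M(s)^{-1}v_j)_{i,j}$. Then
\[
\partial_iG=-1/s_i+K_{i,i},\qquad \nabla^2G=S^{-2}+\big(|K_{i,j}|^2\big)_{i,j}\succeq S^{-2}.
\]
A Newton step requires inverting the positive definite matrices $S^{-1}-B$ and $\nabla^2G$. This takes $O(n^{2.4})$ operations \cite{CW90}.

Start with $\mu=18b\sqrt n$ and $s_i=1/\mu$. Then $M(s)\succeq I/2$ and $K_{i,i}\le2b$, so $\nu_\mu(s)\le2b\sqrt n/\mu=1/9$. Whenever $\nu_\mu(s)\le1/9$, replace $\mu$ by $\mu'=\max\{1,(1-\frac1{16\sqrt n})\mu\}$. We have
\[
\nu_{\mu'}(s)\le\frac19+\frac{1/9+\sqrt{2n}}{16\sqrt n}<0.21,
\]
so one Newton step restores $\nu_{\mu'}\le1/9$. We reach $\mu=1$ after $O(\sqrt n\log(n\kappa))$ steps. Note that $G_1=\Phi+n$.

For $\eta$ a small constant multiple of $1/n$, a further $O(\log n)$ steps give $\nu_1(s)\le\eta$. Then $\Phi(s)\le\Phi(s^\star)+\eta^2$ and $|s_i-s_i^\star|\le2\eta s_i$. With $u_i=s_i\beta_i/2<1/2$,
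\[
\Psi(s)-\Phi(s)=\sum_i\Big[\frac{s_iu_i}{1-u_i}+\log(1-u_i)\Big].
\]
For $s_i\le2$, the derivative of the $i$-th term with respect to $\log s_i$ is at most $7$ in absolute value. As $s_i^\star\le1$, we get $\Psi(s)\le\Psi(s^\star)+O(n\eta)$, as required. Algorithm~\ref{alg} then takes $O(n^3)$ operations, for a total of $O(n^3+n^{2.9}\log\kappa)$.

Finally, consider bit sizes. At the minimizer of $G_\mu$ we have $1/s_i=\mu+K_{i,i}$. Hence $\tr(M(s)^{-1}-I)=\sum_is_iK_{i,i}\le n$, which gives $M(s)\succeq I/(n+1)$ and $s_i\ge1/(\mu+b(n+1))$. Our iterates are within local distance $1/3$ of these minimizers, so they obey the same bounds up to constants. They can thus be rounded to $O(\log(n\kappa))$ bits while changing $\nu_\mu$ by less than $\eta/10$, which the argument above tolerates. By the proof of Lemma~\ref{lem:det}, the entries in Algorithm~\ref{alg} are ratios of determinants of polynomial bit size. Each $\pi_t$ can be rounded up, in polynomial time, with relative error $1/(10n)$.
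\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We may assume $n\ge2$. A zero diagonal entry forces a zero row, so we may also scale $A$ to have unit diagonal. Equation \eqref{eq:expand} with $\delta=0$ shows that deleting a row and the matching column does not increase the permanent. Summing over principal submatrices gives
\[
\per(A)\le(2n)^{-n}\per(I+2nA)\le\Big(1+\frac1{2n}\Big)^n\per(A)\le2\per(A).
\]
Apply Theorem~\ref{thm:main} to $I+2nA$ with $\kappa=1+2n^2$, and use $g(\kappa)<\gamma$.
\end{proof}

\subsection{Discussion and Open Questions}
Our optimality result needs $\kappa\ge6$. For smaller $\kappa$, Theorem~\ref{thm:main} gives only the exponent $g(6)$. The formula \eqref{eq:g} tends to $0$ as $\kappa\downarrow2$, in agreement with the scheme of \cite{Bar21}. Is $g(\kappa)$ achievable throughout $2<\kappa<6$, perhaps with randomization?

We also do not know whether the optimization step is needed. It would be interesting to reach the same exponent with a rule that chooses $\lambda_t$ directly from the current trailing matrix.

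\appendix
\section{Omitted Proofs}\label{sec:omitted}

The construction and decoding below follow \cite{BRS17}. The passage to permanents by repeating rows follows \cite{ENO25}.

An instance of Smooth Label Cover consists of a regular graph $(V,E)$, a label set $[L]$, and a map $\phi_{e,v}$ on $[L]$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[L]$ satisfies $e=vw$ if $\phi_{e,v}(\ell(v))=\phi_{e,w}(\ell(w))$.

\begin{theorem}[\cite{GRSW16}; see also \cite{BRS17}]\label{thm:slc}
For every $\sigma>0$ there is an integer $t$ such that, for every $\mu>0$, the following holds for some constant $L$. It is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which every labeling satisfies less than a $\sigma$ fraction (NO). The instances have three further properties.
\begin{enumerate}
\item Every fibre of every map $\phi_{e,v}$ has at most $t$ elements.
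\item For each $v$ and labels $l\ne l'$, at most a $\mu$ fraction of the edges $e\ni v$ have $\phi_{e,v}(l)=\phi_{e,v}(l')$.
\item For every $\alpha>0$, any $\alpha$ fraction of the vertices spans at least $\alpha^2|E|/2$ edges.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By continuity of $g$, we may assume that $b=\kappa-1$ is rational.

\textbf{Construction.} Consider the families $a=(a_v)_{v\in V}$ of vectors in $\CC^L$ that satisfy
\begin{equation}\label{eq:fibre}
\sum_{l:\,\phi_{e,v}(l)=j}a_v(l)=\sum_{l:\,\phi_{e,w}(l)=j}a_w(l)\qquad\text{for all }e=vw\text{ and all }j.
\end{equation}
Index $n=|V|2^LR$ coordinates by triples $(v,x,h)\in V\times\{\pm1\}^L\times[R]$, where $R$ is a constant chosen last. Define $\zeta(a)\in\CC^n$ by $\zeta(a)_{v,x,h}=\sum_lx_la_v(l)$. Then $\|\zeta(a)\|^2/n$ is the average of $\|a_v\|^2$ over $v$.

The vectors $\zeta(a)$ form a subspace of dimension $r\le|V|L\le n/R$. The orthogonal projection $\Pi$ onto it is real, rational and computable in polynomial time. Put $A=I+b\Pi$, so that $I\preceq A\preceq\kappa I$.

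\textbf{The YES case.} Given a labeling that satisfies all edges, take $a_v=e_{\ell(v)}$. Then $\zeta=\zeta(a)$ has entries $\pm1$, and $\Pi\succeq\zeta\zeta^*/n$. By monotonicity and \eqref{eq:wick},
\begin{equation}\label{eq:yes}
\per(A)\ge\E(1+b\xi/n)^n\ge b^n\Pr[\xi\ge n(1-1/b)]=\exp\big(n(\log b-1+1/b)\big).
\end{equation}

\textbf{The NO case.} Fix $0<\eta<1/(4b)$. The function $f(\zeta)=\log(1+|\zeta|^2)$ on $\mathbb R^2\cong\CC$ has bounded third derivatives. So, by Lindeberg's replacement argument, changing the random signs $x_l$ to real standard Gaussians alters $\E f(\sum_lx_la_v(l))$ by at most $C\sum_l|a_v(l)|^3$, where $C$ is an absolute constant. Choose $Q$, $\omega$ and $\alpha$ so that
\[
\log(1+u)\le\eta u\ \text{ for }u\ge Q^2,\qquad C\omega Q^2\le\eta/2,\qquad \alpha\log(1+Q^2)\le\eta/2.
\]
Given $a$ satisfying \eqref{eq:fibre}, call $v$ \emph{marked} if $\|a_v\|\le Q$ and $\|a_v\|_\infty>\omega$. Set $\sigma=\alpha^2\omega^4/(1024Q^4)$. Take $t$ from Theorem~\ref{thm:slc}, and choose $\mu$ with $\mu(16t^2Q^2/\omega^2)^2\le\alpha^2/4$.

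We claim that less than an $\alpha$ fraction of the vertices is marked. Suppose otherwise. For marked $v$, the set $S_v=\{l:|a_v(l)|\ge\omega/(4t)\}$ has at most $16t^2Q^2/\omega^2$ elements. By properties 2 and 3, at least $\alpha^2|E|/4$ edges $e=vw$ join marked vertices and have $\phi_{e,v}$ injective on $S_v$ and $\phi_{e,w}$ injective on $S_w$.

On such an edge, pick $l$ with $|a_v(l)|>\omega$, and let $j=\phi_{e,v}(l)$. The other labels in this fibre lie outside $S_v$, so the left side of \eqref{eq:fibre} has modulus above $3\omega/4$. The fibre on the right contains at most one element of $S_w$. It must therefore contain a label $l'$ with $|a_w(l')|>\omega/2$.

Now label each marked $v$ uniformly at random from $\{l:|a_v(l)|\ge\omega/4\}$, a set of size at most $16Q^2/\omega^2$. The expected fraction of satisfied edges is at least $(\alpha^2/4)(\omega^2/(16Q^2))^2=\sigma$. This is a contradiction, and the claim follows.

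Next we bound $F_v=\E_xf(\sum_lx_la_v(l))$. Jensen's inequality gives $F_v\le\log(1+\|a_v\|^2)$. This is at most $\eta\|a_v\|^2$ if $\|a_v\|>Q$, and at most $\log(1+Q^2)$ if $v$ is marked.

For every other $v$, we pass to Gaussians at a cost of at most $\eta/2$. The squared modulus of the Gaussian sum has the law of $\|a_v\|^2(pN_1^2+(1-p)N_2^2)$, where $p\in[0,1]$ and $N_1,N_2$ are independent real standard Gaussians. The expectation of $f$ is concave in $p$ and symmetric about $p=1/2$, where it equals $\psi(\|a_v\|^2)$. Hence $F_v\le\psi(\|a_v\|^2)+\eta/2$.

Average over $v$, using that $\psi$ is non-negative and concave. For every $\zeta$ in the range of $\Pi$, with $y=\|\zeta\|^2/n$, we obtain
\[
\frac1n\sum_i\log(1+|\zeta_i|^2)\le\psi(y)+\eta y+\eta\le m_\eta+\eta+(1/b-\eta)y,
\]
where $m_\eta=\max_{u\ge0}[\psi(u)-(1/b-2\eta)u]$. For $\zeta\sim\CN(0,b\Pi)$ we have $\E e^{(1/b-\eta)\|\zeta\|^2}=(b\eta)^{-r}$. So \eqref{eq:wick} gives
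\begin{equation}\label{eq:no}
\frac1n\log\per(A)\le m_\eta+\eta+\frac1R\log\frac1{b\eta}.
\end{equation}
As $\eta\to0$, $m_\eta$ tends to the second maximum in \eqref{eq:g}, while $\log b-1+1/b$ is the first. Choose $\eta$ small and then $R$ large. The bounds \eqref{eq:yes} and \eqref{eq:no} then separate the two cases by a factor greater than $e^{(g(\kappa)-\varepsilon)n}$.
\end{proof}

\end{document}
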